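\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{{\bf #1.}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Inferring Diffusion Networks and Their Transmission Rates\\ from Multiple Trees: The Optimal Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The times at which a contagion reaches the members of a population carry information about the hidden network that connects them. Gomez-Rodriguez and Sch\"olkopf (2012) scored a network by summing over all propagation trees, and showed that the best $k$ edges can be approximated within a factor $1-1/\ee$. Their theorem takes the transmission rates as given, and their score leaves out the probability of the transmissions that did not happen. We remove both restrictions. We give a deterministic, nearly linear time algorithm that chooses $k$ edges \emph{and their rates} and attains a fraction $1/2-\delta$ of the optimal gain in full log-likelihood, on every set of cascades. With $\lambda k$ edges, for an integer $\lambda$, the fraction is $\lambda/(\lambda+1)-\delta$. Improving any of these constants is NP-hard. On the original fixed-rate score, the same algorithm has a ratio strictly above $1-1/\ee$.
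\end{abstract}

\section{Introduction}
\label{sec:intro}

News, product adoptions and infections all travel along links that are seldom recorded. What is usually recorded is a \emph{cascade}: the list of times at which the nodes were reached. Network inference asks for a sparse network that explains a collection of cascades.

\citet{gs12} gave an approximation guarantee for this task that accounts for every tree along which a cascade may have spread. They proved that their score is a monotone submodular function of the edge set, so that the greedy algorithm finds $k$ edges within a factor $1-1/\ee$ of the best \citep{nwf78}. The guarantee needs no assumption on the data, but it has two restrictions. First, as they point out, the method does not estimate transmission rates. Second, the score drops the probability that the edges outside the tree stay silent. That factor is common to all trees of a cascade, but it depends on the network. Without it, an edge pays nothing for the cascades in which it should have transmitted and did not.

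\xhdr{Our approach to network inference} We maximize the full log-likelihood, relative to the empty network, over all choices of $k$ edges and of their rates. Submodularity no longer suffices. With the rates optimized, the objective is not even weakly submodular in the edge set. With the rates frozen, it admits no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$. Nevertheless, we show that the joint problem has approximation threshold exactly $1/2$, and exactly $\lambda/(\lambda+1)$ if the algorithm may use $\lambda k$ edges (Theorems~\ref{thm:hard} and~\ref{thm:main}).

The algorithm competes with a noisy version of every $k$-edge network, in which each rate is multiplied by an independent Poisson variable of mean one. If the rates are halved before the noise is applied, the cost of silent edges is halved, while at least half of the reward for explaining infections remains. To compete with the best noisy network, we alternate greedy sweeps with a damping step and then round. The likelihood gain can be a tiny difference between a large reward and a large cost, so the analysis has to bound all errors in terms of the gain itself. The resulting running time is nearly linear in the cost of evaluating the likelihood once. The problem of \citet{gs12} is the special case with no cost, and there our guarantee exceeds theirs (Corollary~\ref{cor:fixed}).

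\xhdr{Related work} \textsc{NetInf} \citep{netinf} introduced submodular network inference, using one tree per cascade. \textsc{ConNIe} \citep{connie} and \textsc{NetRate} \citep{netrate} estimate edge parameters by convex programming, without a bound on the number of edges. We use the likelihood of \textsc{NetRate}. Its $\ell_1$-regularized maximizer recovers the true edges under an incoherence condition \citep{daneshmand}. General guarantees for greedy sparse estimation depend on a submodularity ratio or a restricted condition number \citep{daskempe,elenberg}. For nonnegative linear systems, \citet{bhaskara} avoid such conditions, but they need a nearly exact $k$-sparse solution and return $O(k/\delta^3)$ nonzero entries.

For a monotone submodular reward $f$ minus a linear cost $c$, one can obtain $(1-1/\ee)f(S^*)-c(S^*)$ \citep{svw,harshaw}; see \citet{pass} and \citet{jin} for related bounds. These are not constant fractions of $f-c$. For concave coverage, which has no costs and $0/1$ weights, \citet{bff} proved that the optimal ratio is a Poisson expectation. \citet{flz} evaluated it as $0.827$ for the reward $\log(1+x)$ and gave a faster algorithm. To our knowledge, no constant ratio was known for the joint choice of $k$ edges and their rates.

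Several of our tools are borrowed. Concavity of coverage under Poisson rounding is due to \citet{dry}, decreasing thresholds inside a continuous greedy method to \citet{bv}, and pipage rounding to \citet{as}. Our exponential sums are of the kind studied by \citet{bm}. The set system in our reduction follows \citet{feige}; our analysis of it must allow arbitrary real rates.

Section~\ref{sec:formulation} sets up the likelihood and the problem. Section~\ref{sec:proposed} proves the hardness result and then presents and analyzes the algorithm. Section~\ref{sec:evaluation} compares the guarantee with earlier ones, and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}
\label{sec:formulation}

We recall the continuous-time model of \citet{netrate}, with an external source as in \citet{gs12}, and then state the problem. Logarithms are natural.

\xhdr{Data} We are given a set $C$ of cascades on $N$ nodes, each observed during a window $[0,T]$. In cascade $c$, node $j$ is infected at time $t^c_j$, with $t^c_j=\infty$ if it is not infected in the window. We write $\bar t^c_j=\min\{t^c_j,T\}$.

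\xhdr{Pairwise transmission likelihood} At time $t$, a node $i$ infected at time $t_i$ transmits to $j$ with hazard $\alpha_{ij}\psi(t-t_i)$. Here $\alpha_{ij}\ge0$ is the rate of the edge $(i,j)$, and $\psi\ge0$ vanishes on $[-\infty,0]$. For $t>0$, the exponential model has $\psi(t)=1$, the Rayleigh model has $\psi(t)=t$, and the power-law model has $\psi(t)=1/t$ beyond a minimum delay. Let $\Psi(t)=\int_{-\infty}^t\psi$. An external source infects each node with a known constant hazard $\varepsilon>0$.

\xhdr{Likelihood of a cascade in a given network} A propagation tree assigns to each infected node a parent, which is an earlier node or the external source. Its likelihood is the product of the hazards along its edges, times the probability that no node was infected sooner. Parents can be chosen separately for each node, so the sum over all trees is
\[
f(\bt^c\mid\alpha)=\prod_{j:\,t^c_j\le T}\Big(\varepsilon+\sum_i\alpha_{ij}\psi(t^c_j-t^c_i)\Big)\;
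\prod_{j}\exp\Big(-\varepsilon\bar t^c_j-\sum_i\alpha_{ij}\Psi(\bar t^c_j-t^c_i)\Big).
\]
Index the observed infections by $r=(c,j)$ and the candidate edges by $e\in E$. For $e=(i,j)$, put $h_{(c,j),e}=\psi(t^c_j-t^c_i)/\varepsilon$ and $s_e=\sum_c\Psi(\bar t^c_j-t^c_i)$. All other $h_{re}$ are zero. For independent cascades, the gain in log-likelihood over the empty network is
\begin{equation}\label{eq:L}
L(\alpha)=\sum_r\log\Big(1+\sum_e h_{re}\alpha_e\Big)-\sum_e s_e\alpha_e .
\end{equation}
Let $d_e$ be the number of $r$ with $h_{re}>0$, and let $D=\sum_e d_e$. If cascade $c$ has $n_c$ infected nodes, then $D\le\sum_c n_c^2$.

\xhdr{Network inference problem} Given $h\ge0$, $s\ge0$ and an integer $k\ge1$, we want to attain
\begin{equation}\label{eq:problem}
\OPT=\max_{\alpha\in\cA_k}L(\alpha),\qquad
\cA_k=\{\alpha\in[0,1]^E:\ \alpha\text{ has at most $k$ nonzero entries}\}.
\end{equation}
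The bound $\alpha_e\le1$ is only a normalization. Any other finite bound reduces to it by rescaling $h_{\cdot e}$ and $s_e$. So do unbounded rates: in the three models $d_e>0$ implies $s_e>0$, and since $\partial L/\partial\alpha_e\le d_e/\alpha_e-s_e$, a rate above $d_e/s_e$ is never useful.

Our algorithm accepts arbitrary nonnegative $h$ and $s$. If $s=0$ and $h$ consists of the weights $w_c(i,j)$ of \citet{gs12}, then $L$ is nondecreasing and $L(\one_G)$ is their score $F_C(G)$, the $1$ inside the logarithm being the external source. Thus Eq.~\eqref{eq:problem} contains their problem.

\section{Proposed algorithm}
\label{sec:proposed}

We first determine what an efficient algorithm can hope for, and then achieve it.

\xhdr{Hardness of approximation} We use the following form of Label Cover. An instance consists of a regular $m$-uniform hypergraph $(V,\mathcal F)$, a label set $\Sigma$, and maps $\pi_{f,v}:\Sigma\to[R]$ for $v\in f\in\mathcal F$. A labeling $\ell:V\to\Sigma$ satisfies $f$ \emph{strongly} if the $m$ values $\pi_{f,v}(\ell(v))$, $v\in f$, are all equal, and \emph{weakly} if some two of them are equal.

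\begin{theorem}[{\citealp[Proposition 3.2]{bff}}]\label{thm:lc}
For every integer $m\ge2$ and every $\eta>0$ there is a constant $R$ for which it is NP-hard to distinguish the following cases. \emph{Yes:} some labeling strongly satisfies all hyperedges. \emph{No:} no labeling weakly satisfies more than a fraction $\eta$ of them.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $\lambda\ge1$ and $\delta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds rates $\alpha\ge0$ on at most $\lambda k$ edges with $L(\alpha)\ge(\frac{\lambda}{\lambda+1}+\delta)\OPT$. This holds for the exponential model with $\varepsilon=1$ and distinct infection times within each cascade.
\end{theorem}

\begin{proof}
Take an instance from Theorem~\ref{thm:lc} and a rational constant $\kappa\in(0,1/4]$. Let $k=|V|$ and
\[
\Omega=\{(f,x):f\in\mathcal F,\ x:[R]\to f\},\qquad
S_{v,\ell}=\{(f,x)\in\Omega: v\in f,\ x(\pi_{f,v}(\ell))=v\}
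\]
for $v\in V$ and $\ell\in\Sigma$. By regularity, these sets all have the same size. Create a target node $o$ and one node $i=(v,\ell)$ for each distinct set, keeping one name if a set is repeated. Create one cascade for each $\omega\in\Omega$. In it, the nodes $i$ with $\omega\in S_i$ are infected at distinct times in $(0,\kappa^2]$, the target is infected at time $1-\kappa+\kappa^2$, and no other node is infected. Let $T=|\Omega|+1$.

For an edge $e=(i,j)$ between set nodes there is some $\omega\in S_i\setminus S_j$, so $s_e\ge|\Omega|\ge\sum_rh_{re}$. Edges leaving $o$ have $h_{\cdot e}=0$. Setting the rates of all these edges to zero does not decrease $L$, so we consider only edges into $o$. Write their rates as $\kappa a_i$, and let $w(\omega)=\sum_{i:\,\omega\in S_i}a_i$. For uniform $\omega\in\Omega$,
\begin{equation}\label{eq:sandwich}
\EE\big[\log(1+\kappa w)-(1-\kappa+\kappa^2)\kappa w\big]\le\frac{L(\alpha)}{|\Omega|}
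\le\EE\big[\log(1+\kappa w)-(1-\kappa)\kappa w\big].
\end{equation}

In the Yes case, the $k$ sets $S_{v,\ell(v)}$ partition $\Omega$. Giving them $a_i=1$ makes $w\equiv1$. Since $\log(1+\kappa)\ge\kappa-\kappa^2/2$,
\begin{equation}\label{eq:yes}
\OPT\ge\tfrac12\kappa^2|\Omega|(1-2\kappa).
\end{equation}

In the No case, suppose at most $\lambda k$ of the $a_i$ are positive. From $u-\log(1+u)\ge u^2/(2(1+u))$ and Eq.~\eqref{eq:sandwich},
\[
L(\alpha)\le\kappa^2|\Omega|\,\EE\, g(w),\qquad g(w)=w-\frac{w^2}{2(1+\kappa w)} .
\]
The function $g$ is concave. Fix a hyperedge $f$. Let $I_f$ be the set of nodes $i=(v,\ell)$ with $v\in f$ and $a_i>0$, let $n_f=|I_f|$, and let $\bar w=\EE[w\mid f]=\frac1m\sum_{i\in I_f}a_i$. Call $f$ \emph{bad} if $I_f$ contains $(v,\ell)$ and $(v',\ell')$ with $v\ne v'$ and $\pi_{f,v}(\ell)=\pi_{f,v'}(\ell')$. With $b=1+4m\kappa$, we claim that
\begin{equation}\label{eq:local}
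\EE[g(w)\mid f]\le\frac b2\ \text{ for all $f$},\qquad
\EE[g(w)\mid f]\le\frac b2\cdot\frac{n_f}{n_f+m-1}\ \text{ if $f$ is not bad}.
\end{equation}
If $n_f=0$ or $\bar w\ge4$, Jensen's inequality gives $\EE[g(w)\mid f]\le g(\bar w)\le0$. Otherwise $w\le m\bar w\le4m$ given $f$, so $g(w)\le w-w^2/(2b)\le b/2$. Given $f$, the events $\omega\in S_i$ for $i\in I_f$ each have probability $1/m$. If $f$ is not bad, any two of them are identical or independent. By the Cauchy--Schwarz inequality,
\[
\EE[w^2\mid f]\ge\bar w^2+\frac{m-1}{m^2}\sum_{i\in I_f}a_i^2\ge\bar w^2\,\frac{n_f+m-1}{n_f}.
\]
Substituting this into $\EE[w-w^2/(2b)\mid f]$ and maximizing over $\bar w$ proves Eq.~\eqref{eq:local}.

By regularity, $\EE\, n_f\le\lambda m$. So for any $Q>0$, at most a fraction $\lambda m/Q$ of the hyperedges have $n_f>Q$. Label each $v$ independently by a uniformly random $\ell$ with $a_{(v,\ell)}>0$, or arbitrarily if there is none. A bad hyperedge with $n_f\le Q$ is then weakly satisfied with probability at least $Q^{-2}$, so such hyperedges form a fraction at most $Q^2\eta$. Averaging Eq.~\eqref{eq:local} and using the concavity of $n\mapsto n/(n+m-1)$,
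\begin{equation}\label{eq:no}
L(\alpha)\le\tfrac12\kappa^2|\Omega|\,(1+4m\kappa)\Big(\frac{\lambda m}{\lambda m+m-1}+\frac{\lambda m}{Q}+Q^2\eta\Big).
\end{equation}
Choose $m$ large, then $Q$ large, then $\eta$ and $\kappa$ small, so that the bound in Eq.~\eqref{eq:no} is at most $\frac{\lambda}{\lambda+1}+\frac\delta2$ times the bound in Eq.~\eqref{eq:yes}. The reduction is polynomial because $m$ and $R$ are constants. An algorithm as in the statement would therefore separate the two cases.
\end{proof}

\xhdr{Efficient optimization} Let $Z_e$, $e\in E$, be independent Poisson variables of mean one. Eq.~\eqref{eq:L} makes sense for all $\alpha\ge0$, so we may define
\[
\Pi(\alpha)=\EE\,L\big((Z_e\alpha_e)_{e\in E}\big),\qquad \Pi^*=\max_{\alpha\in\cA_k}\Pi(\alpha).
\]
If $s_e\ge\sum_rh_{re}$, then $L$ is nonincreasing in $\alpha_e$, and deleting $e$ changes neither $\OPT$ nor $\Pi^*$. We delete all such edges, and return $\alpha=0$ if none is left. We also delete zero rows of $h$, and may assume $k\le|E|\le D$. Put
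\[
H=1+\sum_{r,e}h_{re},\qquad \sigma=\max_e\Big(\sum_rh_{re}-s_e\Big)>0,\qquad
\Lambda=\log\frac{3DH}{\delta\min\{1,\sigma\}} .
\]
We count arithmetic operations and evaluations of $\exp$ and $\log$ at unit cost.

\begin{theorem}\label{thm:main}
For all $h,s\ge0$ and $\delta\in(0,1)$, Algorithm~\ref{alg} is deterministic, uses $O(D\Lambda^5/\delta^2)$ operations, and returns $\hat\alpha\in\cA_k$ with
\[
L(\hat\alpha)\ \ge\ (1-\delta)\,\Pi^*\ \ge\ \frac{1-\delta}{2}\,\OPT .
\]
For every integer $\lambda\ge1$, one can find $\hat\alpha\in\cA_{\lambda k}$ with $L(\hat\alpha)\ge(1-\delta)\frac{\lambda}{\lambda+1}\OPT$ using $O(\lambda D(\Lambda+\log\lambda)^5/\delta^2)$ operations.
\end{theorem}

The rest of this section proves Theorem~\ref{thm:main}. The constants come from the following lemma.

\begin{lemma}\label{lem:poisson}
Let $X$ and $X_e$, $e\in E$, be independent Poisson variables of mean $\lambda$. If $x_e\ge0$ and $x=\sum_ex_e$, then
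\begin{equation}\label{eq:merge}
\EE\log\Big(1+\sum_eX_ex_e\Big)\ge\EE\log(1+Xx).
\end{equation}
Moreover, $\EE\,L\big((X_e\alpha_e/(\lambda+1))_e\big)\ge\frac{\lambda}{\lambda+1}L(\alpha)$ for every $\alpha\ge0$. In particular, $\Pi^*\ge\OPT/2$.
\end{lemma}

\begin{proof}
For $x>0$, the sum $\sum_eX_ex_e$ is a convex combination of the variables $X_ex$, so Eq.~\eqref{eq:merge} follows from concavity. Next, the identity $\EE[Xu(X)]=\lambda\,\EE\,u(X+1)$ and Jensen's inequality give
\[
\frac{d}{dx}\,\EE\log\Big(1+\frac{Xx}{\lambda+1}\Big)
=\EE\frac{X}{\lambda+1+Xx}
=\EE\frac{\lambda}{\lambda+1+(X+1)x}
\ge\frac{\lambda}{(\lambda+1)(1+x)} .
\]
Integrate from $0$ and combine with Eq.~\eqref{eq:merge}. It follows that each logarithm in Eq.~\eqref{eq:L} keeps, in expectation, at least a fraction $\lambda/(\lambda+1)$ of its value. The expected linear term is multiplied by exactly this fraction. Taking $\lambda=1$ gives $\Pi(\alpha/2)\ge L(\alpha)/2$.
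\end{proof}

\xhdr{From logarithms to exponentials} Let $\phi(x)=1-\ee^{-x}$, and set
\[
\gamma=\delta/40,\qquad \xi=\gamma\sigma^2/(2H^3).
\]
The edge that attains $\sigma$, used alone at rate $a$, has value at least $\sigma a-H^2a^2/2$. Taking $a=\sigma/H^2\le1$ shows that $\OPT\ge\sigma^2/(2H^2)$. Hence
\begin{equation}\label{eq:xi}
\xi H\le\gamma\,\OPT,\qquad \log(1/\xi)=O(\Lambda).
\end{equation}

\begin{lemma}\label{lem:exp}
There are $O(\log^2(1/\xi))$ explicit pairs $\nu_l,\zeta_l>0$ such that $|\log(1+x)-\sum_l\nu_l\phi(\zeta_lx)|\le\xi x$ for all $x\ge0$.
\end{lemma}

\begin{proof}
For an integer $B\ge1$ and $|l|\le B^2$, let $\zeta_l=\ee^{l/B}$ and $\nu_l=\ee^{-\zeta_l}/B$. Put $y=1+x\ge1$ and $u(t)=\exp(t-y\ee^t)$. The derivative of $\sum_l\nu_l\phi(\zeta_lx)$ is $B^{-1}\sum_{|l|\le B^2}u(l/B)$. Since $u(t)\le\ee^{-|t|}$, extending the sum to all integers changes this by at most $2\ee^{-B}$. The function $u$ is a Schwartz function with $\int u(t)\ee^{\mathrm i\omega t}dt=\Gamma(1+\mathrm i\omega)y^{-1-\mathrm i\omega}$. By Poisson summation,
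\[
\frac1B\sum_{l\in\mathbb Z}u(l/B)=\sum_{n\in\mathbb Z}\Gamma(1+2\pi\mathrm inB)\,y^{-1-2\pi\mathrm inB}.
\]
The term $n=0$ is $1/(1+x)$. As $|\Gamma(1+\mathrm i\omega)|^2=\pi\omega/\sinh(\pi\omega)$, the other terms add up to $O(\ee^{-B})$, uniformly in $y\ge1$. For a suitable $B=O(\log(1/\xi))$, the derivative is thus within $\xi$ of $1/(1+x)$. Integrating proves the lemma.
\end{proof}

For $q=(r,l)$, write $\nu_q=\nu_l$ and $g_{qe}=\zeta_lh_{re}$, and define
\[
\tilde L(\alpha)=\sum_q\nu_q\,\phi\Big(\sum_eg_{qe}\alpha_e\Big)-\sum_es_e\alpha_e,\qquad U=\max_{\alpha\in\cA_k}\tilde L(\alpha).
\]
Lemma~\ref{lem:exp} and Eq.~\eqref{eq:xi} give
\begin{equation}\label{eq:close}
|\tilde L(\alpha)-L(\alpha)|\le\xi\sum_{r,e}h_{re}\alpha_e\ \text{ for all }\alpha\ge0,\qquad 0\le U\le(1+\gamma)\OPT .
\end{equation}

\xhdr{A concave objective} Let $J=\lceil1/\xi\rceil$ and $\mathcal G=\{0,1/J,\dots,1\}$. A \emph{mixture} $\mu$ assigns a mass $\mu_{e,a}\ge0$ to each edge $e$ and rate $a\in\mathcal G$. Only the nonzero masses are stored. The mixture is \emph{feasible} if every edge has total mass at most $1$ and the overall mass is at most $k$. Define
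\[
Y_q(\mu)=\sum_{e,a}\mu_{e,a}\,\phi(g_{qe}a),\qquad
c(\mu)=\sum_{e,a}\mu_{e,a}\,s_ea,\qquad
P(\mu)=\sum_q\nu_q\,\phi(Y_q(\mu))-c(\mu).
\]
The function $P$ is concave and $P(0)=0$. For $\alpha\in\cA_k$ with entries in $\mathcal G$, let $\mu^\alpha$ be the feasible mixture with unit mass on each $(e,\alpha_e)$ such that $\alpha_e>0$. Since $\EE\,\ee^{-xZ_e}=\exp(-\phi(x))$,
\begin{equation}\label{eq:PisPi}
P(\mu^\alpha)=\EE\,\tilde L\big((Z_e\alpha_e)_e\big)\ge\Pi(\alpha)-\xi H .
\end{equation}
Conversely, every feasible mixture can be turned into a network at no loss.

\begin{lemma}\label{lem:round}
From a feasible $\mu$ one can compute $\hat\alpha\in\cA_k$ with $\tilde L(\hat\alpha)\ge P(\mu)$, using $O(D\Lambda^3)$ operations after reading $\mu$. In particular, $P(\mu)\le U$.
\end{lemma}

\begin{proof}
Let $z_e=\sum_a\mu_{e,a}$ and $a_e=\sum_aa\mu_{e,a}/z_e$, with $a_e=0$ if $z_e=0$. Put $y_{qe}=\phi(g_{qe}a_e)<1$. Jensen's inequality gives $Y_q(\mu)\le\sum_ez_ey_{qe}$. As $1-t\le\ee^{-t}$,
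\[
M(z):=\sum_q\nu_q\Big(1-\prod_e(1-z_ey_{qe})\Big)-\sum_ez_es_ea_e\ \ge\ P(\mu).
\]
Keep the $a_e$ fixed. Then $M$ is affine in each coordinate and convex along each direction $\one_e-\one_{e'}$. Given two fractional coordinates, move along this direction to the better of the two endpoints in $[0,1]^E$. This makes one of them integral, preserves $\sum_ez_e$, and does not decrease $M$. If a single fractional coordinate remains, move it to the better of $0$ and $1$. The sum stays at most $k$ because $k$ is an integer. For the final $z\in\{0,1\}^E$, the rates $\hat\alpha_e=z_ea_e$ satisfy $\tilde L(\hat\alpha)=M(z)$.

We store the products, whose factors are positive, so a step on $e,e'$ costs $O((d_e+d_{e'})\Lambda^2)$. Processing the fractional coordinates in rounds of disjoint pairs takes $O(\Lambda)$ rounds, each of cost $O(D\Lambda^2)$.
\end{proof}

\xhdr{Greedy sweeps with damping} For mixtures $\mu$ and $\mu'$,
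\begin{equation}\label{eq:inc}
P(\mu+\mu')-P(\mu)=\sum_q\nu_q\,\ee^{-Y_q(\mu)}\phi(Y_q(\mu'))-c(\mu').
\end{equation}
This increment is nonincreasing in $\mu$ and subadditive in $\mu'$. The \emph{marginal gain} of an edge is
\[
\Delta_e(\mu)=\max_{a\in\mathcal G}\big[P(\mu+\gamma\one_{(e,a)})-P(\mu)\big].
\]
It is nonnegative, since $a=0$ is allowed, and nonincreasing in $\mu$. Algorithm~\ref{alg} repeats two steps. A \emph{sweep} greedily adds mass $\gamma$ to at most $k$ edges, each at its best rate. Then all masses are damped.

\begin{algorithm}[t]
\caption{Joint inference of edges and rates}\label{alg}
\begin{algorithmic}
\REQUIRE $h,s,k,\delta$
\STATE $\mu\leftarrow0$;\quad $\theta\leftarrow\max_e\Delta_e(0)$;\quad $K\leftarrow\lceil(2/\gamma)\log(1/\gamma)\rceil$
\FOR{$t=1,\dots,K$}
  \STATE $S\leftarrow\emptyset$
  \FOR{$j=0,\dots,\lceil\log_{1+\gamma}(k/\gamma^2)\rceil$}
    \FORALL{$e\in E\setminus S$}
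      \IF{$|S|<k$ and $\Delta_e(\mu)\ge\theta(1+\gamma)^{-j}$}
        \STATE $\mu\leftarrow\mu+\gamma\one_{(e,a)}$ for a rate $a$ attaining $\Delta_e(\mu)$;\quad $S\leftarrow S\cup\{e\}$
      \ENDIF
    \ENDFOR
  \ENDFOR
  \STATE $\mu\leftarrow(1-\gamma)\mu$
\ENDFOR
\RETURN the rates $\hat\alpha$ obtained from $\mu$ by Lemma~\ref{lem:round}
\end{algorithmic}
\end{algorithm}

By induction, before each sweep every edge has mass at most $1-\gamma$ and the overall mass is at most $(1-\gamma)k$. So $\mu$ is feasible throughout. A sweep does not decrease $P$, and $P((1-\gamma)\mu)\ge(1-\gamma)P(\mu)$ by concavity. So $0\le P(\mu)\le U$ throughout. Lemma~\ref{lem:round} also gives $\theta\le U$.

\begin{lemma}\label{lem:sweep}
Suppose a sweep takes $\mu$ to $\mu^+$. For every $\alpha\in\cA_k$ with entries in $\mathcal G$,
\[
P(\mu^++\gamma\mu^\alpha)-P(\mu^+)\le(1+\gamma)\big(P(\mu^+)-P(\mu)\big)+\gamma^2U .
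\]
\end{lemma}

\begin{proof}
Let $S^*$ be the support of $\alpha$, and let $S$ be the set selected in the sweep. By subadditivity, the left side is at most $\sum_{e\in S^*}\Delta_e(\mu^+)$. The gains of the edges of $S$, at the moments they were selected, are nonnegative and add up to $P(\mu^+)-P(\mu)$. For $e\in S^*\cap S$, the term $\Delta_e(\mu^+)$ is at most the gain of $e$.

If $|S|<k$, each $e\in S^*\setminus S$ failed the last threshold, so $\Delta_e(\mu^+)\le\gamma^2\theta/k$ and the claim follows. If $|S|=k$, let $\theta'$ be the threshold at the last selection. Either $\theta'=\theta$, or each $e\notin S$ failed the preceding threshold. In both cases $\Delta_e(\mu^+)\le(1+\gamma)\theta'$ for $e\notin S$. Every edge of $S\setminus S^*$ gained at least $\theta'$, and $|S\setminus S^*|\ge|S^*\setminus S|$. The claim follows again.
\end{proof}

The next lemma is the reason few sweeps suffice. Its error term is proportional to the net value $U$, however large the reward and the cost are separately.

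\begin{lemma}\label{lem:smooth}
If $\mu$ and $\mu^*$ are feasible and $P(\mu),P(\mu^*)\ge0$, then
\[
P(\mu+\gamma\mu^*)+P((1-\gamma)\mu)-2P(\mu)\ge\gamma\big(P(\mu^*)-P(\mu)\big)-12\gamma^2U .
\]
\end{lemma}

\begin{proof}
Let $\chi(t)=2\phi(t/2)-\phi(t)=(1-\ee^{-t/2})^2$. This function is increasing on $t\ge0$, and
\begin{equation}\label{eq:chi}
\chi(t)=4\ee^{-t/2}\sinh^2(t/4)\ge\tfrac14t^2\ee^{-t/2}.
\end{equation}
We first show that for all $x,y\ge0$,
\begin{equation}\label{eq:point}
\phi(x+\gamma y)+\phi(x-\gamma x)-2\phi(x)\ge\gamma\big(\phi(y)-\phi(x)\big)-\gamma^2\big(2\chi(x)+4\chi(y)\big).
\end{equation}
Let $u=\min\{y,x+1\}$. We use $\gamma\le1/2$ and the bounds $\phi(t)\ge t-t^2/2$ and $\ee^t-1\le t+t^2\ee^t/2$ for $t\ge0$. The left side of Eq.~\eqref{eq:point} is at least
\[
\ee^{-x}\big[\phi(\gamma u)-(\ee^{\gamma x}-1)\big]\ge\gamma\,\ee^{-x}(u-x)-\frac{\gamma^2}{2}\big(u^2\ee^{-x}+x^2\ee^{-x/2}\big).
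\]
Here $\ee^{-x}(u-x)\ge\phi(y)-\phi(x)$. For $u=y$ this is concavity, and for $u=x+1$ it follows from $\ee^{-x}=1-\phi(x)$. Since $u\le x+1$, we have $\ee^{-x}\le\ee^{-x/2}\le2\ee^{-u/2}$. Eq.~\eqref{eq:chi} then gives $u^2\ee^{-x}\le8\chi(u)\le8\chi(y)$ and $x^2\ee^{-x/2}\le4\chi(x)$. This proves Eq.~\eqref{eq:point}.

Apply Eq.~\eqref{eq:point} with $x=Y_q(\mu)$ and $y=Y_q(\mu^*)$, multiply by $\nu_q$, and sum over $q$. The costs contribute $\gamma(c(\mu)-c(\mu^*))$ to both sides of the claimed inequality. It remains to bound the error term. The costs cancel in $2P(\mu/2)-P(\mu)$, and $\mu/2$ is feasible, so
\[
\sum_q\nu_q\,\chi(Y_q(\mu))=2P(\mu/2)-P(\mu)\le2U .
\]
The same holds for $\mu^*$. The error is therefore at most $\gamma^2(4U+8U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Approximation.} Round a maximizer of $\Pi$ on $\cA_k$ down to the grid, call the result $\alpha$, and let $p^*=P(\mu^\alpha)$. Since $s_e<\sum_rh_{re}$, we have $|\partial L/\partial\alpha_e|\le\sum_rh_{re}$ on the nonnegative orthant. So the rounding changes $\Pi$ by at most $\xi H$. By Eqs.~\eqref{eq:xi} and~\eqref{eq:PisPi} and Lemma~\ref{lem:poisson},
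\[
p^*\ge\Pi^*-2\xi H\ge(\tfrac12-2\gamma)\OPT\ge0 .
\]
Let $p_t$ be the value of $P$ after sweep $t$, let $\bar p_t$ be its value after the damping that follows, and let $\bar p_0=0$. Apply Lemma~\ref{lem:smooth} to the mixture after sweep $t$, with $\mu^*=\mu^\alpha$, and combine it with Lemma~\ref{lem:sweep}:
\[
(1+\gamma)(p_t-\bar p_{t-1})+\bar p_t-p_t\ge\gamma(p^*-p_t)-13\gamma^2U .
\]
Equivalently, $\bar p_t+2\gamma p_t\ge(1+\gamma)\bar p_{t-1}+\gamma p^*-13\gamma^2U$. From $\bar p_t\ge(1-\gamma)p_t$ we get $p_t\le\bar p_t+\gamma U$. With $v=p^*-15\gamma U$, it follows that
\[
(1+2\gamma)(v-\bar p_t)\le(1+\gamma)(v-\bar p_{t-1}).
\]
Now $v\le U$ and $\frac{1+\gamma}{1+2\gamma}\le\ee^{-\gamma/2}$, so $v-\bar p_K\le\gamma U$. That is, $\bar p_K\ge p^*-16\gamma U$. By Lemma~\ref{lem:round}, Eqs.~\eqref{eq:xi} and~\eqref{eq:close}, and $\OPT\le2\Pi^*$,
\[
L(\hat\alpha)\ge\bar p_K-\xi H\ge\Pi^*-16\gamma U-3\xi H\ge\Pi^*-20\gamma\,\OPT\ge(1-\delta)\Pi^* .
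\]

\emph{Running time.} We maintain the numbers $Y_q(\mu)$. By Eq.~\eqref{eq:inc}, the expression maximized in $\Delta_e(\mu)$ is
\[
\sum_q\nu_q\,\ee^{-Y_q(\mu)}\phi\big(\gamma\phi(g_{qe}a)\big)-\gamma s_ea .
\]
It has $O(d_e\Lambda^2)$ nonzero terms and is concave in $a$. Binary search on its consecutive differences finds the maximum over $\mathcal G$ in $O(\log J)=O(\Lambda)$ evaluations. One threshold thus costs $O(D\Lambda^3)$. There are $O(\Lambda/\delta)$ thresholds per sweep and $O(\Lambda/\delta)$ sweeps. This dominates the cost of damping and rounding.

\emph{Using $\lambda k$ edges.} Replace each edge by $\lambda$ copies with data $h_{\cdot e}/\lambda$ and $s_e/\lambda$, and run the algorithm with budget $\lambda k$. Averaging the rates of the $\lambda$ copies of each edge gives a point of $\cA_{\lambda k}$ with the same value. Let $\alpha^*$ attain $\OPT$, and give each copy of $e$ the rate $\frac{\lambda}{\lambda+1}\alpha^*_e$. This choice is feasible in the new instance. Its $\Pi$-value is $\EE\,L((X_e\alpha^*_e/(\lambda+1))_e)$, with $X_e$ independent Poisson variables of mean $\lambda$. By Lemma~\ref{lem:poisson}, this is at least $\frac{\lambda}{\lambda+1}\OPT$. The first part of the theorem completes the proof.
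\end{proof}

For rational input and fixed rational $\delta$, all masses and rates are rationals of polynomial length, and irrational values are used only to make comparisons. Computing those values to polynomially many bits adds an exponentially small error to the inequalities above. The algorithm is therefore also polynomial in the bit model of Theorem~\ref{thm:hard}.

\section{Analytical evaluation}
\label{sec:evaluation}

We compare Theorem~\ref{thm:main} with earlier guarantees, first on the fixed-rate score and then on the full likelihood. The comparison is mathematical; we report no experiments.

\subsection{The fixed-rate score}

\begin{corollary}\label{cor:fixed}
Let $s=0$, so that $F_C(G)=L(\one_G)$, and let $\hat G$ be the support of $\hat\alpha$. Let $W=\max_r\sum_eh_{re}$. Then $F_C(\hat G)\ge(1-\delta)\rho\max_{|G|\le k}F_C(G)$, where
\[
\rho=1-\frac1\ee+\frac{1}{6(1+\log(1+W))}.
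\]
If every $h_{re}$ is $0$ or $1$, one may instead take $\rho=\inf_{n\ge1}\EE\log(1+X_n)/\log(1+n)$, where $X_n$ is Poisson of integer mean $n$.
\end{corollary}

\begin{proof}
By monotonicity, $F_C(\hat G)\ge L(\hat\alpha)\ge(1-\delta)\Pi(\one_G)$ whenever $|G|\le k$. For $0/1$ weights, a term $\log(1+n)$ of $F_C(G)$ becomes $\EE\log(1+X_n)$ in $\Pi(\one_G)$, which proves the second claim. For the first, let $Z$ be Poisson of mean one and let $0\le x\le W$. Considering the events $Z\ge1$ and $Z\ge2$,
\begin{equation}\label{eq:margin}
\EE\log(1+Zx)\ge\Big(1-\frac1\ee\Big)\log(1+x)+\Big(1-\frac2\ee\Big)\log\Big(1+\frac{x}{1+x}\Big).
\end{equation}
We have $\log(1+t)\ge t\log2$ on $[0,1]$, and $(1-2/\ee)\log2>1/6$. Also $\frac{x}{1+x}\ge\frac{\log(1+x)}{1+\log(1+x)}$, because $x\ge\log(1+x)$. So the right side is at least $\rho\log(1+x)$. Now apply Eq.~\eqref{eq:merge} to each infection.
\end{proof}

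Choosing $1/\delta=12(1+\log(1+W))$ gives a ratio of at least $1-1/\ee+\delta$ in $O(D\Lambda^7)$ operations. This is strictly above the guarantee of \citet{gs12} on every instance. For $0/1$ weights, $\rho\approx0.827$ \citep{flz}, the optimal ratio for logarithmic coverage \citep{bff}. The algorithm of \citet{flz}, which also handles other rewards, reaches this ratio in expectation in time $\tilde O(D|E|/\delta)$. Ours reaches it deterministically in time $\tilde O(D/\delta^2)$.

\subsection{The full likelihood}

\xhdr{Strong signals} Let $n$ be the number of infections and let $\alpha^*$ attain $\OPT$. The derivative of $t\mapsto L(t\alpha^*)$ at $t=1$ is nonnegative, which gives $\sum_es_e\alpha^*_e\le n$. By Eqs.~\eqref{eq:merge} and~\eqref{eq:margin},
\[
\Pi^*\ge\Big(1-\frac1\ee\Big)\Big(\OPT+\sum_es_e\alpha^*_e\Big)-\sum_es_e\alpha^*_e\ge\Big(1-\frac1\ee\Big)\OPT-\frac n\ee .
\]
So the same algorithm approaches the ratio $1-1/\ee$ on the full likelihood when the gain per infection is large.

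\xhdr{Optimized rates} One might try the greedy algorithm on $\Phi(S)$, the maximum of $L$ over rates supported on $S$. Its usual analysis needs a lower bound on the submodularity ratio, which compares the sum of the individual gains of some edges with their joint gain \citep{daskempe,elenberg}. No positive bound holds here.

Take the exponential model with $\varepsilon=1$, a target node, and edges into it from nodes $0,1,2$. In cascade $c\in\{1,2\}$, node $0$ precedes the target by $\frac12+t$ and node $c$ precedes it by $\frac12$, where $t>0$ is small. The remaining node is not infected. On these three edges,
\[
L=\log(1+\alpha_0+\alpha_1)+\log(1+\alpha_0+\alpha_2)-(1+2t)\alpha_0-\tfrac12(\alpha_1+\alpha_2).
\]
For $\frac12\le u\le1$, let $I(u)=\max_{0\le a\le1}[\log(1+a)-ua]=u-1-\log u$. Then
\[
\Phi(\{0\})=2I(\tfrac12+t),\qquad \Phi(\{0,c\})=I(\tfrac12)+I(\tfrac12+2t),\qquad \Phi(\{0,1,2\})=2I(\tfrac12).
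\]
Adding one edge to $\{0\}$ gains $O(t^2)$, while adding both gains $2t+O(t^2)$. The submodularity ratio tends to zero with $t$.

\xhdr{Frozen rates} One might instead fix the rates and choose only the edges. Then the objective is submodular, but it encodes independent sets, as is familiar for rewards minus costs \citep{pass}.

\begin{proposition}\label{prop:frozen}
For every $\delta>0$, maximizing $L(\one_G)$ over $|G|\le k$ within a factor $N^{1-\delta}$ is NP-hard, already for the exponential model with $\varepsilon=1$.
\end{proposition}

\begin{proof}
Given a graph on $n$ vertices, create a node for each vertex and a target, and let $k=n$. For each graph edge, create a cascade in which its two endpoints are infected at time $0$. For each vertex $v$, create $n-\deg(v)$ cascades in which $v$ alone is infected at time $0$. In every cascade the only other infection is that of the target, at a rational time $\tau$ chosen so that $\kappa=n(\log2-\tau)\in[0.1,0.2]$.

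Only edges into the target can help. The edges from a vertex set $S$ have value $\kappa|S|-m(S)\log(4/3)$, where $m(S)$ is the number of graph edges inside $S$. An independent set thus has value $\kappa|S|$. Conversely, any $S$ yields an independent set of size at least $|S|-m(S)$, which is at least its value divided by $\kappa$, since $\log(4/3)>\kappa$. The claim follows because maximum independent set is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$ \citep{zuckerman}.
\end{proof}

Every frozen network is a point of $\cA_k$. Theorem~\ref{thm:main} therefore attains nearly half the value of the best one, and Proposition~\ref{prop:frozen} shows that the freedom to lower rates is needed to do so.

\section{Conclusions}
\label{sec:conclusions}

Network inference from multiple trees keeps a constant approximation guarantee when the rates are unknown and silent edges are charged for. The optimal constant is $1/2$ with $k$ edges and $\lambda/(\lambda+1)$ with $\lambda k$ edges, and greedy sweeps with damping approach it in nearly linear time. The algorithm uses only the form of Eq.~\eqref{eq:L}, so it also applies to linear Hawkes processes with known kernels and background intensity.

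Our guarantee concerns likelihood and does not imply recovery of the true edges. It also treats the external hazard $\varepsilon$ as known. We leave open whether a constant ratio is possible when $\varepsilon$ is fitted as well.

\end{document}
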